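\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A Symmetrized Pearson Type Test in Autoregression with a Fixed Proportion of Outliers: Exact Asymptotic Level and Local Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR($p$) sequence with unknown parameters is observed with additive outliers of unknown intensity $\gamma_n$ and arbitrary distribution $\Pi$. The hypothesis is that the innovations have a given symmetric distribution. Boldin found the local power of the symmetrized Pearson test for $\gamma_n=\gamma n^{-1/2}$. Already at this intensity the outliers enter the noncentrality parameter and distort the level.

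We construct a Pearson type statistic from which the outlier shift is absent. Its null limit is central chi-square, uniformly over all $\Pi$ and all $\gamma_n\le\bar\gamma<1/2$. Under $n^{-1/2}$-alternatives its noncentrality is at least a fixed fraction of Pearson's noncentrality for clean data. If $\gamma_n\to0$ at any rate, the limiting power does not depend on the outliers at all. The cells are the usual ones for null laws with a positive decreasing characteristic function, and are smoothed otherwise. The composite hypothesis of normality is also covered. The autoregression must not be white noise. We show that neither this condition nor the bound $1/2$ can be relaxed for any test.

\section{Introduction and statement of the problem}

Let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{ar}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\qquad t\in\mathbb Z .
\end{equation}
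The innovations $\e_t$ are i.i.d.\ with distribution function $G$, zero mean and finite positive variance. None of $G$, $\nu$, $\bm\beta=(\beta_1,\dots,\beta_p)^T$ is known. The roots of $z^p-\beta_1z^{p-1}-\dots-\beta_p$ lie in the open unit disc. The data follow the additive outlier scheme (see \cite{MY})
\begin{equation}\label{obs}
y_t=v_t+\eta_t,\qquad \eta_t=z_t\xi_t,\qquad t=1-p,\dots,n .
\end{equation}
Here the $z_t$ are i.i.d.\ Bernoulli variables with unknown mean $\gamma_n$, and the $\xi_t$ are i.i.d.\ with an unknown and unrestricted law $\Pi$. The sequences $\{\e_t\}$, $\{z_t\}$, $\{\xi_t\}$ are independent.

The hypothesis is $H_0\colon G=G_0$, where $G_0$ is known and symmetric about zero. The local alternatives are
\begin{equation}\label{alt}
H_{1n}(\rho)\colon\quad G=(1-\rho_n)G_0+\rho_nH,\qquad \rho_n=\min(1,\rho n^{-1/2}),\quad\rho\ge0 .
\end{equation}
Fix $0=x_0<x_1<\dots<x_m=\infty$, $m\ge2$. Let $p_j^0>0$ and $p_j^H$ be the probabilities of the cell $B_j=\{x\colon x_{j-1}\le|x|<x_j\}$ under $G_0$ and $H$.

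Boldin \cite[Theorem 2.2]{B20} studied Pearson's statistic formed from the numbers of residuals in these cells. He took $\gamma_n=\gamma n^{-1/2}$, smooth symmetric $G_0$ and $H$, and $n^{1/2}$-consistent estimators of the parameters. He proved that, uniformly in bounded $\gamma$ and $\rho$, the limit law is chi-square with $m-1$ degrees of freedom and noncentrality
\begin{equation}\label{bold}
\sum_{j=1}^m\frac{[\rho(p_j^H-p_j^0)+\gamma\delta_j(\Pi)]^2}{p_j^0},
\end{equation}
where the $\delta_j(\Pi)$ are explicit bounded shifts. Thus the test is qualitatively robust: the effect of the outliers is small when $\gamma$ is small. The case $\nu=0$ had been treated in \cite{BP,B20a}. Later work deals with normality \cite{B20b,B23} and with symmetry \cite{BS}, again at intensity $O(n^{-1/2})$ and with the same kind of robustness.

By \eqref{bold}, if some $\delta_j(\Pi)\ne0$, the limiting level exceeds the nominal one for every $\gamma>0$ and tends to one as $\gamma\to\infty$. Our aim is to remove the term $\gamma\delta_j(\Pi)$, and with it the restriction on the intensity. For $\bm\beta\ne\bm0$ we construct a corrected statistic with the following properties.
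\begin{itemize}
\item Its asymptotic level is exact, uniformly over all $\Pi$ and $\gamma_n\le\bar\gamma<1/2$. The admissible number of outliers is thus of order $n$ instead of $n^{1/2}$.
\item In the same range it detects the alternatives \eqref{alt}, with a noncentrality within a constant factor of that for clean data.
\item If $\gamma_n\to0$, the limiting power is the same as for $\gamma_n=0$.
\end{itemize}
We need neither symmetry nor smoothness of $H$, and we construct the required estimator of $\bm\beta$. There are two costs. On clean data the noncentrality may be smaller than Pearson's by a bounded factor, which we do not optimize. Also, if the characteristic function of $G_0$ is not positive and nonincreasing on $[0,\infty)$, the indicators of the cells are smoothed.

The starting point is that the neighbouring observations give a second measurement of the outlier part of each residual. This leads to the repeated measurement model of Kotlarski \cite{Kot}; see \cite{LV,KSU} for estimation and confidence bands in that model. The usual differential form of Kotlarski's identity needs moments, so we use a difference form. Several other tools are also known. Fourier methods for arbitrary shifts of a minority of independent observations are used in \cite{KG}. Our preliminary estimator is a characteristic function version of the high-order Yule--Walker equations, cf.\ \cite{W}, and we remove its error by a one-step correction in the manner of Neyman and Le Cam. Characteristic functions have been applied to noisy autoregressions in \cite{DST,Z}, where the noise law is known or is specified by the hypothesis.

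Section 2 contains the construction and the results, the central one being Theorem \ref{main}. The proofs are in Section 3.

\section{Main results}

\subsection{Stochastic expansion of the corrected frequencies}

\textbf{Condition (i).} $G_0$ is symmetric and has a bounded density and finite variance. $H$ has zero mean, finite variance and no atoms at $\pm x_1,\dots,\pm x_{m-1}$.

\smallskip\noindent
\textbf{Condition (ii).} $\beta_p\ne0$.

\smallskip
Condition (i) follows from the assumptions of \cite[Theorem 2.2]{B20}. Remark \ref{order} reduces every $\bm\beta\ne\bm0$ to Condition (ii).

Let $f_0$ be the characteristic function of $G_0$, and let $\ell_0=\log f_0$ where $f_0>0$. Fix $T\in(0,\infty]$ such that $f_0$ is positive and nonincreasing on $[0,T]\cap\R$. A finite $T$ always exists. One can take $T=\infty$ for scale mixtures of centred normal laws, in particular for the normal, Laplace, logistic and Student laws. Put
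$$
T_n=T\ \text{ if }T<\infty,\qquad T_n=\max\{s\le\log n\colon f_0(s)\ge1/\log n\}\ \text{ if }T=\infty .
$$
Define $(m-1)$-vectors $\bm K(s)$ and $\bm h(x)$ by
$$
K_j(s)=\frac{2(\sin x_js-\sin x_{j-1}s)}{\pi s},\quad j<m,\qquad \bm h(x)=\int_0^T\bm K(s)\cos sx\,ds .
$$
Let $\bm h_n$ be the same integral over $[0,T_n]$. Then $\bm h_n\to\bm h$ pointwise and boundedly. Set
$$
\bm\Sigma_0=\Cov_{G_0}\bm h(\e_1),\qquad \bm d=\int\bm h\,d(H-G_0),\qquad \lambda_0^2=\rho^2\bm d^T\bm\Sigma_0^{-1}\bm d .
$$
If $T=\infty$, Dirichlet's integral shows that $h_j$ is the indicator of $B_j$ away from $\pm x_1,\dots,\pm x_{m-1}$. In this case
$$
\lambda_0^2=\rho^2\sum_{j=1}^m(p_j^H-p_j^0)^2/p_j^0,
$$
which is \eqref{bold} without outliers. If $T<\infty$, the $h_j$ are smoothed indicators and $\bm\Sigma_0$ is still nonsingular. Indeed, $\bm a^T\bm h$ is entire and tends to zero along $\R$. If it is $G_0$-a.s.\ constant, it vanishes identically, so that $\bm a^T\bm K=0$ on $(0,T)$ and $\bm a=\bm0$.

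For $\bm b\in\R^p$ define $\psi_k(\bm b)$ by $(1-\sum_j b_jz^j)^{-1}=\sum_{k\ge0}\psi_k(\bm b)z^k$, with $\psi_k=0$ for $k<0$. Fix a step $\tau>0$ such that
\begin{equation}\label{tau}
\tau x_{m-1}<2\pi,\qquad f_0'(\tau)\ne0,\qquad \tau\max\Big(|\beta_p|^{-1},\sup_k|\psi_k(\bm\beta)|\Big)<T .
\end{equation}
Every small $\tau$ will do. The last requirement is void for $T=\infty$; for $T<\infty$ see Remark \ref{step}.

\paragraph{The preliminary estimator.} Let $e_t(\bm b)=y_t-\sum_jb_jy_{t-j}$, $N=\lfloor n^{0.9}\rfloor$ and $s_n=1/\log n$. Put
$$
\Gamma_k(\bm b)=\E e^{is_n(e_t(\bm b)+y_{t-k})}-\E e^{is_ne_t(\bm b)}\,\E e^{is_ny_{t-k}} .
$$
Let $\hat\Gamma_k$ be obtained by replacing the three expectations by averages over $p<t\le N$. From now on $\bm b$ denotes a minimizer of $\max_{p<k\le2p}|\hat\Gamma_k|$ on the grid $n^{-1}\mathbb Z^p\cap[-2^p,2^p]^p$. It is measurable with respect to $\mathcal F=\sigma(\e_t,\eta_t\colon t\le N)$.

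\paragraph{The second measurement.} Put
$$
e_t=e_t(\bm b),\qquad w_t=e_t-y_t-e_{t+p}/b_p,\qquad \bm Z_t=(e_t,w_t,e_{t-p-1},\dots,e_{t-2p})^T .
$$
The outlier part of $e_t$ is $\alpha_t=\eta_t-\sum_jb_j\eta_{t-j}$. The outlier part of $w_t$ is the same $\alpha_t$ plus a combination of $\eta_{t+1},\dots,\eta_{t+p}$. This holds exactly for every value of $\bm b$, which is why $\Pi$ needs no moments.

For a real function $X$ on $\R^{p+2}$ write $X(s,r)=X(s,r,0,\dots,0)$ and
$$
X^\circ(s)=\tfrac12[X(s,0)+X(s,-s)-X(0,s)] .
$$
Introduce the weights
$$
\bm S(s)=\sum_{l\ge0}\bm K(s+l\tau)f_0(s+l\tau)I(s+l\tau\le T_n)
$$
and the linear functional
$$
\bm J(X)=\int_0^\tau\bm S(s)X^\circ(s)\,ds+\int_\tau^{T_n}\bm S(s)\big[X(s,0)-X(s-\tau,\tau)+X(\tau,-\tau)-X^\circ(\tau)\big]ds .
$$
Suppose that $q,q_1,q_2$ vanish at zero and $q_2$ is even. Then
\begin{equation}\label{key}
X(s,r)=q(s)+q_1(s+r)+q_2(r)\quad\Longrightarrow\quad X^\circ=q,\quad \bm J(X)=\int_0^{T_n}\bm Kf_0\,q\,ds .
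\end{equation}
Indeed, substitution gives $X^\circ=q$ and shows that the square bracket equals $q(s)-q(s-\tau)$. It remains to note that $\bm S(s)-\bm S(s+\tau)=\bm K(s)f_0(s)$ on $(0,T_n]$.

\paragraph{Correction for the error of $\bm b$.} For $1\le j\le p$ let $\bm\omega_j\in\R^{p+2}$ have $\tau$ in positions $1$ and $j+2$ and zeros elsewhere. Put
\begin{gather*}
D_j(X)=X(\bm\omega_j)-2X(\tau,0),\\
V_j(s,r)=r\ell_0'(s)\frac{\psi_{p-j}(\bm b)}{b_p}+s\sum_{k\ge1}\psi_{k-j}(\bm b)\,\ell_0'(r\psi_k(\bm b)) .
\end{gather*}
Let $\bm Q$ be the matrix with columns $\bm J(V_1),\dots,\bm J(V_p)$, and let $\bm\Xi(\bm b)=(\psi_{p+l-j}(\bm b))_{l,j=1}^p$. Define
$$
\bm M(X)=\bm J(X)+\frac{\bm Q\,\bm\Xi(\bm b)^{-1}\bm D(X)}{\tau\ell_0'(\tau)} .
$$
This is the integral of $X$ against an $\mathcal F$-measurable vector measure on $\R^{p+2}$, which we also denote by $\bm M$.

\paragraph{The corrected frequencies.} Let $\hat\Psi(\bm\omega)$ be the average of $e^{i\bm\omega^T\bm Z_t}$ over the $n'=n-p-2N$ indices $2N<t\le n-p$. Put $\tilde\Psi=\hat\Psi$ where $|\hat\Psi|\ge\log^{-2}n$, and $\tilde\Psi=1$ elsewhere. Our counterpart of the vector of differences between the relative frequencies and the $p_j^0$ is
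$$
\bm U_n=\bm M(\log|\tilde\Psi|)-\int_0^{T_n}\bm Kf_0\,\ell_0\,ds .
$$
Taking the modulus plays the role of symmetrization, and it eliminates $\nu$. With $t,t'$ in the same range of indices, put
$$
\hat{\bm Y}_t=\int\re\Big(\frac{e^{i\bm\omega^T\bm Z_t}}{\tilde\Psi(\bm\omega)}-1\Big)\bm M(d\bm\omega),\qquad
\hat{\bm\Sigma}_n=\frac1{n'}\sum_{|t-t'|\le L}\hat{\bm Y}_t\hat{\bm Y}_{t'}^T,\qquad L=\lceil\log^2n\rceil .
$$
If one of these objects is undefined, or $\hat{\bm\Sigma}_n$ is not positive definite, the test statistics below are set to zero. The probability of this event tends to zero.

\begin{Th}\label{exp}
Let Conditions (i)--(ii) hold, and fix $R<\infty$ and $\bar\gamma<1/2$. Let $H_{1n}(\rho)$ be true, where $\rho\le R$, $\gamma_n\le\bar\gamma$ and $\Pi$ may depend on $n$ in any way. Then
$$
n^{1/2}\bm U_n=\rho\bm d+\bm\Sigma_n^{1/2}\bm\zeta_n+o_P(1),\qquad \hat{\bm\Sigma}_n=\bm\Sigma_n+o_P(1).
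$$
The conditional law of $\bm\zeta_n$ given $\mathcal F$ converges weakly, in probability, to the standard normal law. The matrices $\bm\Sigma_n$ are $\mathcal F$-measurable and satisfy
$$
\bm\Sigma_0\le\bm\Sigma_n\le C_0\bm\Sigma_0,
$$
where $C_0$ depends only on $G_0$, $\bm\beta$, the cells, $T$, $\tau$ and $\bar\gamma$.

If the law of $\eta_1$ has a weak limit, then $\bm\Sigma_n$ converges in probability to a nonrandom matrix. This matrix does not depend on $\rho$ or $H$, and it depends on the outliers only through the limit law.
\end{Th}

\subsection{The Pearson type test for $H_0$}

The corrected Pearson statistic is
$$
\hat\chi_n^2=n\,\bm U_n^T\hat{\bm\Sigma}_n^{-1}\bm U_n .
$$
Write $F_k(x,\lambda^2)$ for the chi-square distribution function with $k$ degrees of freedom and noncentrality $\lambda^2$. Let $\bm\Sigma_*$ be the limit of $\bm\Sigma_n$ in the model without outliers, and put
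$$
\lambda_n^2=\rho^2\bm d^T\bm\Sigma_n^{-1}\bm d,\qquad \lambda_*^2=\rho^2\bm d^T\bm\Sigma_*^{-1}\bm d .
$$

\begin{Th}\label{main}
Let Conditions (i)--(ii) hold and let $H_{1n}(\rho)$ be true. For all $R<\infty$ and $\bar\gamma<1/2$,
\begin{equation}\label{m1}
\sup_{x,\ \rho\le R,\ \gamma_n\le\bar\gamma,\ \Pi}\big|\Prob(\hat\chi_n^2\le x)-\E F_{m-1}(x,\lambda_n^2)\big|\to0,
\qquad \lambda_0^2/C_0\le\lambda_n^2\le\lambda_0^2 .
\end{equation}
For fixed $\rho$, intensity and $\Pi$, the variable $\lambda_n^2$ has a nonrandom limit in probability. For every sequence $\bar\gamma_n\to0$,
\begin{equation}\label{m2}
\sup_{x,\ \rho\le R,\ \gamma_n\le\bar\gamma_n,\ \Pi}\big|\Prob(\hat\chi_n^2\le x)-F_{m-1}(x,\lambda_*^2)\big|\to0 .
\end{equation}
\end{Th}

Reject $H_0$ when $\hat\chi_n^2$ exceeds the $(1-\alpha)$-quantile $c_\alpha$ of $F_{m-1}(\cdot,0)$. Let $W_n(\rho,\gamma_n,\Pi)$ be the probability of rejection. By \eqref{m1}, uniformly in $\rho\le R$, $\gamma_n\le\bar\gamma$ and $\Pi$,
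\begin{equation}\label{pow}
W_n(0,\gamma_n,\Pi)\to\alpha,\qquad W_n(\rho,\gamma_n,\Pi)\ge1-F_{m-1}(c_\alpha,\lambda_0^2/C_0)-o(1).
\end{equation}
In the scheme $\gamma_n=\gamma n^{-1/2}$ of \cite{B20}, relation \eqref{m2} gives the limiting power $1-F_{m-1}(c_\alpha,\lambda_*^2)$ for every $\gamma$ and $\Pi$. Qualitative robustness, which is equicontinuity of the power at $\gamma=0$, is thus strengthened to constancy in $\gamma$.

\subsection{The test for normality}

Now let the innovations be $\sigma\e_t$, where $\sigma>0$ is unknown and $\e_t$ obeys \eqref{alt} with $G_0=\Phi$, the standard normal law. Take $T=\infty$ and $m\ge3$.

Let $X_N$ be the logarithm of the modulus of the empirical characteristic function of $(e_t,w_t)$, $1\le t\le N-p$, and put $\hat\sigma^2=-2X_N^\circ(1)$. Keeping $\bm b$, compute $\bm U_n$ and $\hat{\bm\Sigma}_n$ from the data $y_t/\hat\sigma$. Let $\dot{\bm p}_n=\int_0^{T_n}\bm K(s)sf_0'(s)\,ds$ and $\dot{\bm p}=\lim\dot{\bm p}_n$. Define
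$$
\hat\chi^2_{n,\Phi}=n\min_{a\in\R}(\bm U_n-a\dot{\bm p}_n)^T\hat{\bm\Sigma}_n^{-1}(\bm U_n-a\dot{\bm p}_n).
$$

\begin{Th}\label{norm}
Theorem \ref{main} holds for $\hat\chi^2_{n,\Phi}$ with $m-2$ degrees of freedom, if each form $\bm d^T\bm\Sigma^{-1}\bm d$ in $\lambda_0^2,\lambda_n^2,\lambda_*^2$ is replaced by $\min_a(\bm d-a\dot{\bm p})^T\bm\Sigma^{-1}(\bm d-a\dot{\bm p})$.
\end{Th}

The new $\lambda_0^2$ is the noncentrality found in \cite{B20b} for clean data and the cells $\sigma B_j$.

\subsection{Sharpness of the conditions}

Let $P_n(\rho,\gamma_n,\Pi)$ be the law of the observations under $H_{1n}(\rho)$.

\begin{Th}\label{low}
(a) Let $\bm\beta=\bm0$, let $\Pi$ have zero mean and finite variance, and let $H=G_0*\Pi$. Then $P_n(\rho,0,\Pi)=P_n(0,\rho_n,\Pi)$.

(b) Let $G_0=\Phi$ and $T=\infty$, and let $\bm\beta$ and the cells be arbitrary. For every $\epsilon>0$ there are $\rho$, a two-point law $\Pi$ and a smooth symmetric $H$ satisfying Condition (i) such that
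$$
\lambda_0^2>1/\epsilon,\qquad \limsup_{n\to\infty}\big\|P_n(\rho,\tfrac12,\Pi)-P_n(0,\tfrac12,\Pi)\big\|_{TV}<\epsilon .
$$
\end{Th}

In (a) one can arrange $\bm d\ne\bm0$, for instance by placing $\Pi$ at two distant symmetric points when $T=\infty$. So no test, with any constant $C_0$, can give the guarantee \eqref{pow} for all $G_0$ and $H$ when $\bm\beta=\bm0$ or when $\bar\gamma=1/2$.

\section{Proofs}

The constants $c,C>0$ and $\varkappa\in(0,1)$ depend only on the quantities listed for $C_0$. Inequalities are asserted for large $n$. We write $\tO(a_n)$ for $O(a_n\log^Cn)$, and similarly $\tO_P$. Implied constants may also depend on $H$ and $R$. Put $\psi_k=\psi_k(\bm\beta)$ and $u_t=v_t-\E v_t=\sum_{k\ge0}\psi_k\e_{t-k}$. Near $\bm\beta$, the function $\psi_k(\cdot)$ and its gradient are bounded by $C\varkappa^k$.

Let $f$ be the characteristic function of $G$, and $\ell=\log|f|$. Under \eqref{alt} there are i.i.d.\ pairs $(\e_t,\e_t^0)$ with $\e_t^0\sim G_0$ such that
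\begin{equation}\label{near}
\E(\e_t-\e_t^0)^2=O(n^{-1/2}),\qquad \sup_{|s|\le2\log n}\big(|f-f_0|+|f'-f_0'|\big)=\tO(n^{-2/5}).
\end{equation}
Except in computing the drift $\rho\bm d$, we use nothing about $G$ but \eqref{near} and $\E\e_t=0$. About the law of the outliers we use only
\begin{equation}\label{half}
|\E e^{is\eta_t}|\ge1-2\bar\gamma>0,\qquad s\in\R .
\end{equation}

By \emph{truncation} we mean replacing $u_t$ by $\sum_{k\le L-4p}\psi_k\e_{t-k}$. For a fixed value of $\bm b$ this makes $\{\bm Z_t\}$ an $L$-dependent sequence whose terms with $t>2N$ are independent of $\mathcal F$. Since $\varkappa^L$ decays faster than any power of $n$, truncation changes all the exponentials used below by $O_P(n^{-2})$ and their means by $O(n^{-2})$, uniformly in $t\le n$ and in the frequencies and grid points concerned.

\subsection{The preliminary estimator}

\begin{Lem}\label{pre}
The matrix $\bm\Xi(\bm\beta)$ is nonsingular, and $|\bm b-\bm\beta|=\tO_P(n^{-0.44})$.
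\end{Lem}

\begin{proof}
For $\bm\theta\in\R^p$ put
\begin{equation}\label{ck}
A_t=\sum_{j=1}^p\theta_ju_{t-j}=\sum_{k\ge1}c_k\e_{t-k},\qquad c_k=\sum_{j=1}^p\theta_j\psi_{k-j}.
\end{equation}
Both sequences $c_k$ and $\Cov(A_t,u_{t-k})$ satisfy $a_k=\sum_j\beta_ja_{k-j}$ for $k>p$. Suppose one of them vanishes for $p<k\le2p$. As $\beta_p\ne0$, it then vanishes for $1\le k\le p$ too. This forces $\bm\theta=\bm0$: in the first case because $\psi_0=1$, and in the second because $\E A_t^2=0$. Hence $\bm\Xi(\bm\beta)$ is nonsingular, and
$$
\max_{p<k\le2p}|\Cov(A_t,u_{t-k})|\ge c|\bm\theta| .
$$

For $k>p$, the variables $e_t(\bm\beta+\bm\theta)$ and $y_{t-k}$ have no $\eta_j$ in common. By \eqref{half} and $f(s_n)\to1$, the quantity $|\Gamma_k(\bm\beta+\bm\theta)|$ is therefore within constant factors of the modulus of
$$
\E e^{is_n(u_{t-k}-A_t)}-\E e^{-is_nA_t}\,\E e^{is_nu_{t-k}}=s_n^2\big[\Cov(A_t,u_{t-k})+o(1)|\bm\theta|\big].
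$$
This expansion is uniform in bounded $\bm\theta$. Indeed, by \eqref{near} the squares of $V=u_t$ and $V=A_t/|\bm\theta|$ are uniformly integrable, so that $\|e^{isV}-1-isV\|_2=o(s)$ uniformly. We apply this with $s=s_n$ and $s=-s_n|\bm\theta|$ respectively. Thus
\begin{equation}\label{ident}
cs_n^2|\bm\theta|\le\max_{p<k\le2p}|\Gamma_k(\bm\beta+\bm\theta)|\le Cs_n^2|\bm\theta| .
\end{equation}

After truncation, split each average in $\hat\Gamma_k$ into $L+1$ averages of independent terms. By Hoeffding's inequality, a deviation larger than $n^{-0.44}$ has probability at most $CL\exp(-cn^{0.02}/L)$. The grid has $O(n^p)$ points, so $\max|\hat\Gamma_k-\Gamma_k|=O_P(n^{-0.44})$ on it. Compare $\bm b$ with the grid point nearest to $\bm\beta$ and use \eqref{ident}.
\end{proof}

\begin{Rem}\label{order}
Suppose only that $\bm\beta\ne\bm0$, and let $p_0=\max\{j\colon\beta_j\ne0\}$. For $l=1,\dots,p$ minimize $\max_{l<k\le2p}|\hat\Gamma_k|$ over the grid points whose coordinates after the $l$th vanish. Apply the proof above with $p_0$ in place of $p$. For $l<p_0$ the minimum exceeds $cs_n^2$ with probability tending to one, and for $l=p_0$ it is $O_P(n^{-0.44})$. So the first $l$ with minimum at most $n^{-2/5}$ equals $p_0$ with probability tending to one, uniformly. The test is then run with this order.
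\end{Rem}

From now on we condition on $\mathcal F$ and treat $\bm b$ as a nonrandom sequence with
$$
\bm\theta=\bm b-\bm\beta,\qquad|\bm\theta|\le n^{-2/5}.
$$
On the complementary event, whose probability tends to zero, and for small $n$, we put $\bm\Sigma_n=\bm\Sigma_0$. Expectations below refer to the stationary process with $\bm b$ held fixed.

\begin{Rem}\label{step}
If $T<\infty$, one may take $\tau=\tau_0/\max(|b_p|^{-1},\sup_k|\psi_k(\bm b)|)$, where $\tau_0<T$ is so small that the first two requirements in \eqref{tau} hold on $(0,\tau_0]$. This needs no knowledge of $\bm\beta$. After conditioning, $\tau$ is a sequence converging to a number that satisfies \eqref{tau}. The proofs are unchanged, with the finite sums $\bm S$ converging almost everywhere.
\end{Rem}

\subsection{The functional $\bm M$}

\begin{Lem}\label{wt}
We have $|\bm S(s)|\le Cf_0(s)/(1+s)$ on $(0,T_n]$. The matrix $\bm Q$ and the total variation of $\bm M$ are bounded by $C$. Both $\bm S(s)$ and $\bm Q$ converge as $n\to\infty$.
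\end{Lem}

\begin{proof}
The term $l=0$ of $\bm S$ obeys the bound. For $1\le j<m$, the partial sums of $\sin x_j(s+l\tau)$ over $l$ are bounded by $1/\sin(x_j\tau/2)$, which is finite by \eqref{tau}. Since $f_0(s)/s$ decreases, Abel summation bounds the sum over $l\ge1$ by $Cf_0(s+\tau)/(s+\tau)$ and shows that it converges.

Next, $\int_0^Tf_0<\infty$. For $T=\infty$ this holds because a nonnegative characteristic function of a bounded density is integrable. The $V_j$ are bounded for $|s|,|r|\le\tau$, and $V_j(s,0)=0$. For $\tau<s\le T_n$, using $f_0(s)\le f_0(s-\tau)$, we get
$$
|\bm S(s)V_j(s-\tau,\tau)|\le\frac{Cf_0(s)}{1+s}\big(|\ell_0'(s-\tau)|+s\big)\le C\big(|f_0'(s-\tau)|+f_0(s)\big).
$$
The right side is integrable over $(\tau,T)$, since $f_0$ is monotone. Dominated convergence and Lemma \ref{pre} give the remaining claims.
\end{proof}

Let $\Psi$ be the characteristic function of $\bm Z_t$. The support of $\bm M$ consists of the $\bm\omega_j$ and of points $(s,r)$ with $0\le s\le T_n$, $|r|\le\tau$.

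\begin{Lem}\label{bias}
On the support of $\bm M$ we have $|\Psi|\ge c/\log n$. Moreover,
$$
\bm M(\log|\Psi|)-\int_0^{T_n}\bm Kf_0\,\ell_0\,ds=\int\bm h_n\,d(G-G_0)+\tO(n^{-4/5}).
$$
\end{Lem}

\begin{proof}
Let $c_k=O(|\bm\theta|\varkappa^k)$ be as in \eqref{ck}, and put $\bar\psi_k=\psi_k+c_k-c_{p+k}/b_p$. Up to additive constants,
\begin{equation}\label{ew}
\begin{aligned}
e_t&=\alpha_t+\e_t-\sum_{k\ge1}c_k\e_{t-k},\\
w_t&=\alpha_t+\alpha_t'-\sum_{k\ge1}\bar\psi_k\e_{t-k}+\frac1{b_p}\Big(\sum_{j=0}^{p-1}c_{p-j}\e_{t+j}-\e_{t+p}\Big),
\end{aligned}
\end{equation}
where $\alpha_t'$ is a linear combination of $\eta_{t+1},\dots,\eta_{t+p}$.

Factor $\Psi(\bm\omega)$ over the independent variables. There are at most $4p+1$ outlier factors, each bounded below by \eqref{half}. The coefficient of $\e_t$ in $\bm\omega^T\bm Z_t$ has modulus at most $T_n+O(n^{-2/5})$. On this range $|f|\ge1/(2\log n)$, by \eqref{near} and the Lipschitz continuity of $f_0$. Consequently $\ell''=\tO(1)$ and $\ell'-\ell_0'=\tO(n^{-2/5})$ there. By \eqref{tau}, the coefficients of the other innovations lie in a fixed compact subinterval of $(-T,T)$, on which $|f(x)|\ge e^{-Cx^2}$. The sum of their squares is bounded. This proves the first claim.

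Let $X=\log|\Psi|$ and $q_1(s)=\log|\E e^{is\alpha_t}|$. The function $\ell$ is even. By \eqref{ew},
$$
X(s,r)=\ell\Big(s+\frac{rc_p}{b_p}\Big)+\sum_{k\ge1}\big[\ell(r\bar\psi_k+sc_k)-\ell(r\bar\psi_k)\big]+q_1(s+r)+q_2(r),
$$
where $q_2$ is even and $q_2(0)=0$. Expand the terms containing $\ell$ to first order in $rc_p/b_p$ and $sc_k$. In the linear terms replace $\ell'$ by $\ell_0'$, and replace $\psi_k$ and $\bar\psi_k$ by $\psi_k(\bm b)$. Each step costs $\tO(n^{-4/5})$, so
\begin{equation}\label{Xexp}
X(s,r)=\ell(s)+q_1(s+r)+q_2(r)+\sum_j\theta_jV_j(s,r)+\tO(n^{-4/5}).
\end{equation}
By \eqref{key} and Lemma \ref{wt}, $\bm J(X)=\int_0^{T_n}\bm Kf_0\ell+\bm Q\bm\theta+\tO(n^{-4/5})$.

The variables $\alpha_t$ and $\alpha_{t-p-j}$ are independent and equally distributed, so the outliers cancel in $D_j(X)$. In $e_t+e_{t-p-j}$ the coefficients of $\e_t$ and $\e_{t-p-j}$ are $1$ and $1-c_{p+j}$. The squares of the other coefficients have sum $O(|\bm\theta|^2)$. Hence $D_j(X)=\ell(\tau-\tau c_{p+j})-\ell(\tau)+O(|\bm\theta|^2)$, and
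$$
\bm D(X)=-\tau\ell_0'(\tau)\,\bm\Xi(\bm b)\bm\theta+\tO(n^{-4/5}).
$$
The term $\bm Q\bm\theta$ therefore cancels in $\bm M(X)$. Finally, $f_0(\ell-\ell_0)=\re(f-f_0)+\tO(n^{-4/5})$ on $[0,T_n]$, and Fubini's theorem gives $\int_0^{T_n}\bm K\re(f-f_0)=\int\bm h_n\,d(G-G_0)$.
\end{proof}

\subsection{The covariance matrix}

Since we divide by $\Psi$, crude bounds on the variance grow with $T_n$. The next lemma shows that the variance in fact stays bounded. Define $\bm Z_t^*$ in the same way as $\bm Z_t$, from
$$
e_t^*=\alpha_t+\e_t^0,\qquad w_t^*=\alpha_t+\alpha_t'-\sum_{k\ge1}\psi_k\e^0_{t-k}-\e^0_{t+p}/\beta_p .
$$
The outlier parts are those of \eqref{ew} and still depend on $\bm b$. Let $\Psi^*$ be the characteristic function of $\bm Z_t^*$, and put
$$
\bm Y_t^*=\int\re\Big(\frac{e^{i\bm\omega^T\bm Z_t^*}}{\Psi^*(\bm\omega)}-1\Big)\bm M(d\bm\omega),\qquad \bm\Omega_n=\sum_{k\in\mathbb Z}\Cov(\bm Y_0^*,\bm Y_k^*).
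$$

\begin{Lem}\label{var}
(a) $|\Cov(\bm Y_0^*,\bm Y_k^*)|\le C\varkappa^{|k|}$.

(b) $\bm\Omega_n\ge\Cov\bm h_n(\e_0^0)$.

(c) If the law of $\eta_1$ converges weakly, then $\bm\Omega_n$ converges. Its limit depends on the outliers only through the limit law.
\end{Lem}

\begin{proof}
(a) Separate the two terms of $\bm J$ that involve large frequencies:
$$
\bm Y_t^*=\re\big[\bm\Lambda_0(e_t^*)-\bm\Lambda_1(e_t^*)e^{i\tau w_t^*}\big]+\bm\Lambda_2(\bm Z_t^*),
$$
where
$$
\bm\Lambda_0(x)=\int_\tau^{T_n}\frac{\bm S(s)e^{isx}}{\Psi^*(s,0)}ds,\qquad
\bm\Lambda_1(x)=\int_0^{T_n-\tau}\frac{\bm S(s+\tau)e^{isx}}{\Psi^*(s,\tau)}ds .
$$
The function $\bm\Lambda_2$ involves only bounded frequencies, at which $|\Psi^*|\ge c$. So it is bounded and Lipschitz with constant $C$.

The factorization in Lemma \ref{bias} gives $|\Psi^*(s,r)|\ge cf_0(s)$ for $|r|\le\tau$. By Lemma \ref{wt} and the monotonicity of $f_0$, both integrands are bounded by $C/(1+s)$. Plancherel's theorem gives $\int|\bm\Lambda_j|^2dx\le C$ for $j=0,1$. The density of $e_t^*$ is bounded by the supremum of the density of $G_0$. Hence $\E|\bm\Lambda_j(e_t^*)|^2\le C$ and $\E|\bm Y_t^*|^2\le C$.

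For $k>4p$, delete from $w_k^*$ the terms containing $\e_j^0$ with $j\le p$. The modified $\bm Z_k^*$ is independent of $\bm Z_0^*$. The deleted sum is independent of $e_k^*$ and has $L^2$-norm at most $C\varkappa^k$. So $\bm Y_k^*$ changes by at most $C\varkappa^k$ in $L^2$, and (a) follows.

(b) We compute the H\'ajek projection on the innovations. Let $a_k(\bm\omega)$ be the coefficient of $\e_k^0$ in $\bm\omega^T\bm Z_0^*$, and let $q_x(s)=\cos(sx)/f_0(s)-1$. By independence,
$$
\E(\bm Y_0^*\mid\e_k^0=x)=\int q_x(a_k(\bm\omega))\,\bm M(d\bm\omega).
$$
Put $X_x=\sum_kq_x\circ a_k$. Near $s=0$ we have $|q_x(s)|\le C(1+x^2)s^2$, so the sum may be interchanged with integration against $\bm M$ and $G_0$. The function $X_x(s,r)$ is $q_x(s)$ plus an even function of $r$ vanishing at zero. Also $D_j(X_x)=2q_x(\tau)-2q_x(\tau)=0$. By \eqref{key},
$$
\bm M(X_x)=\int_0^{T_n}\bm Kf_0\,q_x\,ds=\bm h_n(x)-\E\bm h_n(\e_0^0).
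$$
Thus $\sum_k\Cov(\bm Y_0^*,\bm h_n(\e_k^0))=\Cov\bm h_n(\e_0^0)$. It follows that $\bm\Omega_n-\Cov\bm h_n(\e_0^0)$ is the sum of all autocovariances of the stationary sequence $\bm Y_t^*-\bm h_n(\e_t^0)$. Such a sum is nonnegative definite.

(c) By Skorokhod's representation we may assume that each $\eta_t$ converges almost surely, with the $\eta_t$ independent of $\{\e_t^0\}$. Then $\alpha_t$ and $\bm Z_t^*$ converge almost surely, and $\Psi^*$ converges pointwise. By Lemma \ref{wt} and dominated convergence, $\bm\Lambda_2(\bm Z_t^*)$ converges boundedly, and $\bm\Lambda_0,\bm\Lambda_1$ converge in $L^2(dx)$. Translation is continuous in $L^2(dx)$, and $\e_t^0$ has a bounded density. Conditioning on $\alpha_t$, we see that $\bm\Lambda_j(\e_t^0+\alpha_t)$ converges in $L^2(\Prob)$ for $j=0,1$. So every $\bm Y_t^*$ converges in $L^2(\Prob)$, and (a) allows us to sum the covariances.
\end{proof}

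\subsection{Proofs of Theorems \ref{exp} and \ref{main}}

\begin{proof}[Proof of Theorem \ref{exp}]
Put $\bm\Sigma_n=\bm\Omega_n-\Cov\bm h_n(\e_0^0)+\bm\Sigma_0$. Then $\bm\Sigma_n=\bm\Omega_n+o(1)$, and Lemma \ref{var} gives the stated bounds and the convergence of $\bm\Sigma_n$.

Let $\Delta=\hat\Psi-\Psi$. After truncation, $\Delta(\bm\omega)$ is an average of bounded centred $L$-dependent variables, with second moment $O(L/n)$ at each $\bm\omega$. By Fubini's theorem,
\begin{equation}\label{L2}
\int|\Delta|^2\,d|\bm M|=\tO_P(n^{-1}).
\end{equation}
On the support of $\bm M$ we have the pointwise bounds
\begin{equation}\label{lin}
\log|\tilde\Psi|-\log|\Psi|-\re(\Delta/\Psi)=\tO(|\Delta|^2),\qquad 1/\tilde\Psi-1/\Psi=\tO(|\Delta|).
\end{equation}
Indeed, if $|\Delta|\le|\Psi|/2$, then $\tilde\Psi=\hat\Psi$ and Taylor's formula applies. Otherwise $|\Delta|\ge c/\log n$, while both left sides are $\tO(1)$. In particular, no bound on $\sup|\Delta|$ is needed.

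Define $\bm Y_t$ like $\bm Y_t^*$, from the truncated $\bm Z_t$ and its characteristic function. This sequence is stationary, centred, $L$-dependent and bounded by $\tO(1)$. Lemma \ref{bias}, \eqref{L2} and \eqref{lin} yield
\begin{equation}\label{U}
\bm U_n=\int\bm h_n\,d(G-G_0)+\frac1{n'}\sum_t\bm Y_t+\tO_P(n^{-4/5}),\qquad \max_t|\hat{\bm Y}_t-\bm Y_t|=\tO_P(n^{-1/2}).
\end{equation}

An additive constant in $\bm Z_t$ does not affect $\bm Y_t$. Up to such a constant, $\|\bm Z_t-\bm Z_t^*\|_2=O(n^{-1/4})$ by \eqref{near} and \eqref{ew}, because the outlier parts coincide. Hence $\|\bm Y_t-\bm Y_t^*\|_2=\tO(n^{-1/4})$. By Lemma \ref{var}(a),
$$
\sum_{|k|\le L}\Cov(\bm Y_0,\bm Y_k)=\bm\Sigma_n+o(1).
$$
The matrix $\frac1{n'}\sum_{|t-t'|\le L}\bm Y_t\bm Y_{t'}^T$ thus has mean $\bm\Sigma_n+o(1)$. By $L$-dependence its entries have variance $\tO(n^{-1})$. Together with \eqref{U}, this gives $\hat{\bm\Sigma}_n=\bm\Sigma_n+o_P(1)$.

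Put $\bm\zeta_n=(n'\bm\Sigma_n)^{-1/2}\sum_t\bm Y_t$. Cut the sum into blocks of length $\lfloor n^{1/4}\rfloor$ separated by gaps of length $L$. The gaps and the last incomplete block contribute $\tO(n^{-1/8})$ in $L^2$. The contributions of the complete blocks are independent, centred and bounded by $\tO(n^{-1/4})$, and their total covariance tends to the identity. By Lindeberg's theorem, $\bm\zeta_n$ is asymptotically standard normal. This holds along every admissible nonrandom sequence $\bm b$, and the truncated variables are independent of $\mathcal F$. The conditional statement follows.

Finally, under \eqref{alt}, bounded convergence gives $n^{1/2}\int\bm h_n\,d(G-G_0)=\rho\bm d+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to consider an arbitrary sequence of admissible $\rho,\gamma_n,\Pi$. By Theorem \ref{exp},
$$
\hat\chi_n^2=|\bm\zeta_n+\rho\bm\Sigma_n^{-1/2}\bm d|^2+o_P(1).
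$$
The shift $\rho\bm\Sigma_n^{-1/2}\bm d$ is bounded and $\mathcal F$-measurable, and its squared norm is $\lambda_n^2$. Pass to a subsequence along which the shift converges in law. It then converges jointly with $\bm\zeta_n$, and the two limits are independent. So the two distribution functions in \eqref{m1} have the same continuous limit, and the convergence is uniform in $x$. The bounds on $\lambda_n^2$ follow from those on $\bm\Sigma_n$.

The remaining claims follow from the last part of Theorem \ref{exp}. For \eqref{m2}, note that $\gamma_n\to0$ implies $\eta_1\to0$ in law, whatever the sequence $\Pi$.
\end{proof}

\subsection{Proof of Theorem \ref{norm}}

Lemma \ref{pre} applies with the null law $\Phi(\cdot/\sigma)$. Use its Hoeffding bound for the three values of the empirical characteristic function that enter $X_N^\circ(1)$, simultaneously for all grid points near $\bm\beta$. The corresponding true values are bounded away from zero. The normal characteristic function has no zeros, so \eqref{Xexp} holds for all bounded $s,r$. By \eqref{key} and Lemma \ref{pre}, we obtain $\hat\sigma^2=\sigma^2+\tO_P(n^{-0.44})$.

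The ratio $a_n=\sigma/\hat\sigma$ is $\mathcal F$-measurable, so we may treat it as nonrandom with $|a_n-1|\le n^{-2/5}$. The rescaled outliers satisfy \eqref{half}. The law $G$ of the rescaled innovations $a_n\e_t$ satisfies \eqref{near}. Its characteristic function is $(1-\rho_n)f_0(a_ns)+\rho_nf_H(a_ns)$, where $f_H$ is that of $H$. The proof of Theorem \ref{exp} therefore applies, and the drift in \eqref{U} is now
$$
\int\bm h_n\,d(G-\Phi)=(a_n-1)\dot{\bm p}_n+\rho_n\int\bm h_n\,d(H-\Phi)+\tO(n^{-4/5}).
$$
Subtracting $(a_n-1)\dot{\bm p}_n$ from $\bm U_n$ leaves $\hat\chi^2_{n,\Phi}$ unchanged. The first coordinate of $\dot{\bm p}$ is $-2x_1\Phi'(x_1)\ne0$. Hence, up to $o_P(1)$, the statistic is the squared norm of the projection of $\bm\zeta_n+\rho\bm\Sigma_n^{-1/2}\bm d$ on the orthogonal complement of $\bm\Sigma_n^{-1/2}\dot{\bm p}$. This subspace is $\mathcal F$-measurable and has dimension $m-2$. The argument for Theorem \ref{main} completes the proof. \qed

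\subsection{Proof of Theorem \ref{low}}

(a) Under both laws the $y_t-\nu$ are i.i.d.\ with distribution $(1-\rho_n)G_0+\rho_nG_0*\Pi$.

(b) Let $\varphi=\Phi'$, and take a large $r$ with $\sin rx_1=1$. Let $H$ have density $\varphi(1+q)$, where
$$
q(x)=\tfrac12\big(\cos rx-e^{-r^2/2}\big).
$$
Let $\Pi$ be uniform on $\{\pm\pi/r\}$, and let $\rho=r^{3/2}$. At intensity $1/2$ the characteristic function of $\eta_t$ has a double zero at the frequency $r$ of the perturbation. Integration by parts gives $p_1^H-p_1^0=\varphi(x_1)/r+O(r^{-2})$, so $\lambda_0^2\ge cr$. It remains to bound the upper limit of the distance by $C\rho r^{-2}=Cr^{-1/2}$.

For $0\le s\le\rho_n$, define $\Prob_s$ by giving the innovations with $t\ge-n$ the density $\varphi(1+sq)$, and the earlier ones the law \eqref{alt}. Then $\Prob_{\rho_n}$ is the alternative. Under $\Prob_0$, the vector $(u_{1-p},\dots,u_0)$ is the sum of a Gaussian vector, whose covariance tends to the stationary one, and an independent term tending to zero in probability. The later innovations are standard normal. So the law of the observations under $\Prob_0$ is within $o(1)$ of $P_n(0,\frac12,\Pi)$ in total variation.

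For any event $\mathcal A$ determined by the observations,
$$
\frac d{ds}\Prob_s(\mathcal A)=\E_s\Big[I(\mathcal A)\sum_{|t|\le n}\frac{q(\e_t)}{1+sq(\e_t)}\Big].
$$
Put $\bm a=(1,-\beta_1,\dots,-\beta_p)^T$ and $\bm\Theta_t=(\e_t,\dots,\e_{t+p})^T+\eta_t\bm a$. By \eqref{ar}, adding $\eta_t$ to $v_t$ alone amounts to replacing $(\e_t,\dots,\e_{t+p})^T$ by $\bm\Theta_t$. So the observations are functions of $\bm\Theta_t$ and of variables independent of $(\e_t,\dots,\e_{t+p},\eta_t)$. The $t$th summand may therefore be replaced by
$$
\kappa_t=\E_s\Big[\frac{q(\e_t)}{1+sq(\e_t)}\,\Big|\,\bm\Theta_t\Big].
$$
The $\kappa_t$ are centred, equally distributed and $p$-dependent. Hence the modulus of the derivative is at most $[(2n+1)(2p+1)\E_s\kappa_0^2]^{1/2}$. Since $q$ is bounded, $\E_s\kappa_0^2\to\E_0\kappa_0^2$ as $s\to0$. Integrating over $s$, we find that the upper limit of the distance is at most $C\rho(\E_0\kappa_0^2)^{1/2}$.

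Let $\varphi_0$ and $\varphi_\pm$ be the normal densities on $\R^{p+1}$ with identity covariance and means $\bm0$ and $\pm\pi\bm a/r$. At $s=0$ the density of $\bm\Theta_0$ is $(2\varphi_0+\varphi_++\varphi_-)/4$. Its first coordinate is $\Theta=\e_0+\eta_0$. We have $\cos r\e_0=\cos r\Theta$ if $\eta_0=0$, and $\cos r\e_0=-\cos r\Theta$ otherwise. Thus
$$
\E_0(\cos r\e_0\mid\bm\Theta_0)=\cos(r\Theta)\,\frac{2\varphi_0-\varphi_+-\varphi_-}{2\varphi_0+\varphi_++\varphi_-}(\bm\Theta_0).
$$
The variable $2\kappa_0$ is this conditional expectation minus its mean. Therefore
$$
4\E_0\kappa_0^2\le\int\frac{(2\varphi_0-\varphi_+-\varphi_-)^2}{8\varphi_0}=\frac12\Big(\cosh\frac{\pi^2|\bm a|^2}{r^2}-1\Big)\le Cr^{-4}.
$$
Taking $r$ large enough proves (b). \qed

\end{document}
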